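\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\setcitestyle{authoryear,open={(},close={)}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\spark}{spark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The sharp noise threshold for reducing Mixed Sparse Coding\\ to sparse coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dictionary-based low-rank approximations lead to Mixed Sparse Coding (MSC), the minimization of $\|Y-DXB^T\|_F^2$ over matrices $X$ with $k$-sparse columns. Cohen showed that MSC reduces to columnwise sparse coding when the noise is small. This work determines how much noise such a reduction can tolerate. Call an instance $t$-stable if its solution remains optimal when the residual is multiplied by $t$, and let $\lambda$ be the smallest eigenvalue of $B^TB$ once the columns of $B$ are normalized. I show that polynomially many sparse codings solve MSC exactly, for any dictionary, as soon as $t>(1+\lambda)/(2\lambda)$. Without any assumption on the noise, they approximate the optimal cost within a factor arbitrarily close to $1/\lambda$. Both constants are optimal. For every $B$ with non-orthogonal columns, improving either one takes exponentially many sparse codings. Moreover, even for $k=1$, no polynomial-time algorithm improves them unless NP has randomized quasi-polynomial algorithms.
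\end{abstract}

\section{Introduction}

Low-rank models write a data matrix, or an unfolded tensor, as $Y\approx AB^T$. One way to make the factor $A$ interpretable is to build each of its columns from a few atoms of a known dictionary. \citet{cohen} introduced this model for arbitrary sparsity levels and singled out the following problem, which an alternating method meets at every update of $A$.

\begin{definition}[Mixed Sparse Coding]
Let $Y\in\R^{n\times m}$ and $D\in\R^{n\times d}$, let $B\in\R^{m\times r}$ have full column rank, and set $\mathcal C=\{Dx:\|x\|_0\le k\}$. A matrix $A\in\R^{n\times r}$ is \emph{feasible} if its columns lie in $\mathcal C$. MSC asks for a feasible minimizer of
\[
f(A)=\|Y-AB^T\|_F^2 .
\]
\end{definition}

When $B$ has orthogonal columns, MSC splits into $r$ ordinary sparse coding problems, that is, projections on $\mathcal C$. Otherwise the columns are coupled. This work asks when the coupled problem can still be solved by projections on $\mathcal C$. To answer it, I compare the noise with the amount that MSC itself can bear.

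\begin{definition}[Stable instance]
Let $t\ge1$, and let $A^*$ be feasible with residual $R=Y-A^*B^T$. The matrix $A^*$, and the instance, are \emph{$t$-stable} if $A^*$ solves MSC for the data $A^*B^T+tR$.
\end{definition}

Every instance is $1$-stable, and a noiseless instance is $t$-stable for all $t$. In between, $t$-stability says that the residual is at most a fraction $1/t$ of the level at which, along the same direction, the solution would change.

\subsection{Motivations}

\begin{itemize}
\item \underline{Sparse coding is often easy.} It has a closed form when $k=1$ or when $D$ has orthonormal columns, and it takes polynomial time for fixed $k$. A reduction then gives a polynomial-time solver for MSC.
\item \underline{The known reduction needs very little noise.} Proposition~3 of \citet{cohen} compares the total residual with the smallest nonzero coefficient and requires $\spark(D)>2k$. The method it analyzes can fail on arbitrarily stable instances, see Section~\ref{sec:prop}.
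\end{itemize}

\subsection{Contributions}

Since $\mathcal C$ is a cone, rescaling the columns of $B$ gives an equivalent problem. Throughout, I assume
\begin{equation}\label{eq:norm}
\|B_i\|_2\le1\ \text{ for all } i,\qquad \sigma_{\min}^2(B)\ge\lambda>0,\qquad\text{and set}\qquad t^*=\frac{1+\lambda}{2\lambda}.
\end{equation}
The best $\lambda$ is obtained with unit columns.

The first contribution is an exact reduction of MSC to sparse coding on all $t$-stable instances with $t>t^*$ (Theorem~\ref{th:exact}). Nothing is assumed on the dictionary or on the sparsity level, and the threshold does not depend on the dimensions. The algorithm also solves every instance that columnwise sparse coding solves, so it strictly extends the reduction of Cohen.

The second contribution removes the small noise hypothesis. On every instance, the same algorithm with another stepsize is within a factor $(1+2\epsilon)/\lambda$ of the optimal cost (Theorem~\ref{th:approx}).

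The third contribution is that $t^*$ and $1/\lambda$ cannot be lowered. For reductions to sparse coding, this holds unconditionally and for each individual matrix $B$ (Theorem~\ref{th:oracle}). For arbitrary polynomial-time algorithms, it holds under a standard complexity assumption (Theorem~\ref{th:hard}).

\subsection{Structure}

Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:red} presents the reduction and Section~\ref{sec:opt} its optimality. Proofs are gathered in the appendix.

\subsection{Notations}

The $i$-th column of $M$ is $M_i$, and $e_i$ is a canonical basis vector. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. Let $G=B^TB$ and $\|M\|_B=\|MB^T\|$. By~\eqref{eq:norm}, $\lambda\le 1$ and
\[
\lambda\|M\|^2\le\|M\|_B^2\le r\|M\|^2 .
\]
The unconstrained minimizer of $f$ is $Z=YBG^{-1}$, and $f^*$ is the optimal value of MSC. The operator $\SC$ replaces each column of a matrix by a nearest point of $\mathcal C$ and reports the atoms used. Finally, $\sigma_{2k}(D)$ is the minimum of $\|Dx\|$ over $2k$-sparse unit vectors.

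\section{Background}\label{sec:back}

\subsection{The small noise reduction}

Columnwise sparse coding computes $\SC(Z)$ and refits the coefficients by least squares. Coding $Z$ was used for $k=1$ by \citet{cg}, and its guarantee is due to \citet[Lemma~1 and Proposition~3]{cohen}. Suppose that $\spark(D)>2k$, that $X$ and $X'$ have exactly $k$ nonzeros per column, that $f(DX)\le\epsilon$ and that $\|Z-DX'\|^2\le\delta$. Then $X$ and $X'$ have the same support if\footnote{The bound is printed there with $\sqrt{\delta+\epsilon/\sigma^2_{\min}(B)}$ in the numerator. The triangle inequality gives the form above. Some correction is needed, as shown by $B=1$, $D=I_2$, $Y=(e_1+e_2)/2$, $X=e_1$, $X'=e_2$.}
\begin{equation}\label{eq:cohen}
\min_{i\le r}\sqrt{\min_{j\in\Supp X_i}X_{ji}^2+\min_{j\in\Supp X'_i}(X'_{ji})^2}>\frac{\sqrt\delta+\sqrt\epsilon/\sigma_{\min}(B)}{\sigma_{2k}(D)}.
\end{equation}
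I am not aware of a later improvement of this reduction.

\subsection{Methods closely related to this work}

Iterative hard thresholding and its hierarchical variants apply to MSC, with guarantees under restricted isometry hypotheses \citep{bd,roth}. Analyses that allow poor conditioning need a good initial point \citep{bh} or enlarge the sparsity level \citep{as22}. On the role of conditioning in the hardness of sparse least squares, see \citet{gvv} and \citet{lmw}. Here the conditioning is arbitrary and the sparsity level is kept.

The algorithm below is a Frank--Wolfe method \citep{fw} on probability distributions. \citet{bonnans} use this idea on products of nonconvex sets, round the blocks independently, and bound the additive error by a variance. A squared loss penalized by a variance also appears in Q-aggregation \citep{drz}. For the weight $\lambda$, it amounts to extracting a diagonal from $G$ as in perspective relaxations \citep{fg}. To reach $t^*$, I use a larger weight, for which the relaxation is in general not convex.

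\subsection{Stable instances}

Definition~2 is modelled on the perturbation stability of \citet{bl}. Averaging a stability inequality over a randomized rounding is an idea of \citet{mmv}. Hardness of stable instances was linked to probabilistically checkable proofs with unique solutions by \citet{fks} and \citet{paradise}.

\section{Reducing Mixed Sparse Coding to sparse coding}\label{sec:red}

\subsection{Properties of stable instances}\label{sec:prop}

Expanding the square shows that $A^*$ is $t$-stable if and only if
\begin{equation}\label{eq:stab}
2t\ip{RB}{A-A^*}\le\|A-A^*\|_B^2\qquad\text{for all feasible }A .
\end{equation}
In particular, stability for $t$ implies stability for smaller values.

No amount of stability makes columnwise sparse coding correct. Take $D=I_2$, $k=1$, and any $B$ with two unit columns such that $c=\ip{B_1}{B_2}\neq0$. For $L>0$, let
\[
A^*=[e_1,\,Le_1],\qquad Z=A^*+2[-e_2,\,e_2/c],\qquad Y=ZB^T .
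\]
Then $RB=[0,\,2(1-c^2)e_2/c]$. The left side of~\eqref{eq:stab} vanishes unless $A_2=xe_2$. In that case it is at most $4t|x/c|$, while the right side is at least $\lambda(x^2+L^2)\ge2\lambda L|x|$. Hence $A^*$ is $t$-stable for $t=\lambda L|c|/2$, which is as large as we wish. Yet $Z_1=e_1-2e_2$ is coded with the wrong atom.

\subsection{An averaged algorithm with long steps}

Algorithm~\ref{alg} takes gradient steps of length $1/\theta\ge1$, sparse codes the result, and moves only slightly towards it. Its first candidate is the columnwise solution. It is therefore exact whenever columnwise sparse coding is, for instance when~\eqref{eq:cohen} holds for an MSC solution $DX$ and $DX'=\SC(Z)$.

\begin{algorithm}[h]
\caption{Averaged sparse coding for MSC}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $Y$, $B$, the operator $\SC$, parameters $\theta,\gamma\in(0,1]$, iteration number $T$.
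\STATE $M^0=A^0=\SC(Z)$
\FOR{$l=0,\dots,T-1$}
\STATE $U^l=M^l+\theta^{-1}(Y-M^lB^T)B$
\STATE $A^{l+1}=\SC(U^l)$
\STATE $M^{l+1}=(1-\gamma)M^l+\gamma A^{l+1}$
\ENDFOR
\STATE Candidates 1 and 2: minimize $f$ by least squares on the supports of $A^0$, and on those of $A^T$.
\STATE Candidate 3: set $N=M^T$ and, for $i=1,\dots,r$ in turn, $N_i\leftarrow\SC\big(N_i+(Y-NB^T)B_i/\|B_i\|^2\big)$.
\STATE \textbf{Output:} the candidate $\widehat A$ with the lowest cost.
\end{algorithmic}
\end{algorithm}

\subsection{An exact reduction above the threshold}

Let $\zeta$ be the smallest nonzero distance from a column of $A^*$ to a subspace spanned by at most $k$ atoms, with $\zeta=\infty$ if there is none. It enters only the number of iterations, through a logarithm.

\begin{theorem}\label{th:exact}
Let $\eta\in(0,1)$, and let $A^*$ be feasible with residual $R$. Suppose that either
\begin{itemize}
\item[(a)] $A^*$ is $t$-stable for $t=t^*/(1-\eta)$, and $\theta=1/t^*$; or
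\item[(b)] $2\ip{RB_i}{a-A_i^*}\le(1-\eta)\lambda\|a-A^*_i\|^2$ for all $i\le r$ and $a\in\mathcal C$, and $\theta=\lambda$.
\end{itemize}
Then $A^*$ is the unique solution of MSC. With $\gamma=(\eta\lambda)^4/(18r^3)$, the iterates satisfy
\begin{equation}\label{eq:rate}
\|A^{l+1}-A^*\|^2\le\gamma^{-1}\|R\|^2e^{-\gamma\eta\lambda l/2},
\end{equation}
and $\widehat A=A^*$ as soon as $T\ge1+\frac{2}{\gamma\eta\lambda}\log\big(1+\frac{\|R\|^2}{\gamma\zeta^2}\big)$.
\end{theorem}

For rational inputs, $1/\zeta$ is at most exponential in a polynomial of the input length. Each iteration applies a rational affine map of polynomial size. The reduction therefore runs in time polynomial in the input length, $1/\eta$ and $1/\lambda$. If $\spark(D)>2k$, then $A^*$ also determines the code $X^*$.

Case (a) is the main result. Case (b) gives an explicit condition in the quantities of~\eqref{eq:cohen}.

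\begin{corollary}\label{cor}
Let $X^*$ have exactly $k$ nonzeros per column and be a least squares solution on its support. Hypothesis (b) holds for $A^*=DX^*$ if, for all $i\le r$,
\[
\|D^TRB_i\|_\infty\le(1-\eta)\,\lambda\,\sigma_{2k}^2(D)\min_{j\in\Supp X_i^*}|X^*_{ji}| .
\]
\end{corollary}

The total residual is replaced by its largest correlation with an atom, at the price of squaring the conditioning factors. For unit atoms and white Gaussian noise of variance $s^2$, the fit on the true support has correlations $O(s\sqrt{\log(2dr)})$, whereas $\E\|R\|^2\ge s^2(nm-kr)$.

\subsection{An approximate reduction at any noise level}

\begin{theorem}\label{th:approx}
Let $\epsilon\in(0,1]$, $\theta=\lambda$, $\gamma=\epsilon\lambda^2/(32r^2)$ and $T\ge\frac2\gamma\log\frac r{\lambda\epsilon}$. On every instance of MSC,
\[
f(\widehat A)\le\frac{1+2\epsilon}{\lambda}\,f^* .
\]
\end{theorem}

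By comparison, the direct bound for $\SC(Z)$ is $\sigma^2_{\max}(B)f^*/\lambda$, and $\sigma_{\max}^2(B)$ may be close to $r$.

\section{Optimality of the reduction}\label{sec:opt}

\subsection{The constants are sharp for every mixing matrix}

Let us first consider algorithms which, like Algorithm~\ref{alg}, access $D$ only through a sparse coding oracle. They may be randomized, may query arbitrary vectors and have unlimited computing power.

\begin{theorem}\label{th:oracle}
Fix any $B$ with unit columns and $\lambda=\sigma_{\min}^2(B)\in(0,1)$. Fix $1\le t<t^*$ and $1\le\rho<1/\lambda$. There is $c>0$ such that, for all large $n$, there is a family of $t$-stable instances with this $B$, with $k=1$ and $\spark(D)>2$, and with the following property. Any algorithm that returns on each of them, with probability at least $1/2$, a feasible $A$ with $f(A)\le\rho f^*$ makes at least $e^{cn}$ oracle calls in the worst case.
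\end{theorem}

The choice $\rho=1$ shows that Theorem~\ref{th:exact}(a) is sharp. The choice $t=1$ does the same for Theorem~\ref{th:approx}.

\subsection{Reading the dictionary does not help}

One could hope to do better by inspecting $D$. The next result excludes this, already when sparse coding is trivial.

\begin{theorem}\label{th:hard}
Assume that 3SAT has no randomized algorithm running in time $2^{(\log N)^{O(1)}}$ on inputs of length $N$. Fix a rational $\sigma\in(0,1)$, let $\lambda=\sigma^2$, and consider rational instances of MSC with $k=1$ that satisfy~\eqref{eq:norm}.
\begin{itemize}
\item[(a)] If $1\le t<t^*$, no randomized polynomial-time algorithm solves all $t$-stable instances.
\item[(b)] If $\rho<1/\lambda$, no such algorithm finds a feasible $A$ with $f(A)\le\rho f^*$ on all instances.
\end{itemize}
\end{theorem}

The difficulty in (a) is that a gap between satisfiable and unsatisfiable formulas is not enough. Inequality~\eqref{eq:stab} must hold with the right constant for every competitor, including those that differ from $A^*$ in a few columns.

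\section{Conclusions and open questions}

MSC reduces exactly to sparse coding when the residual is below the fraction $2\lambda/(1+\lambda)$ of what its solution can bear. It reduces within a factor arbitrarily close to $1/\lambda$ in all cases. Neither constant can be improved.

Several questions remain. The guarantees assume exact sparse coding, and it would be useful to allow inexact solvers. The values of $\gamma$ are conservative, and the algorithm has not been tested numerically here. The boundary case $t=t^*$ is open, as is Theorem~\ref{th:hard} under the weaker assumption $\mathrm{NP}\neq\mathrm{RP}$. Finally, the hard dictionaries are coherent, so incoherent ones may admit better constants.

\appendix
\section{Proofs}

\subsection{A descent lemma}

The recursion writes $M^l$ as a convex combination $\sum_{j\le l}w_jA^j$. Define
\[
v_l=\sum_{j\le l}w_j\|A^j-M^l\|^2,\qquad \Phi_l=f(M^l)+\theta v_l .
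\]
Given a feasible $A^*$ with residual $R$, set $W=RB$, $E=M^l-A^*$ and
\begin{equation}\label{eq:h}
h_l=\Phi_l-f(A^*)=\theta v_l+\|E\|_B^2-2\ip WE .
\end{equation}

\begin{lemma}\label{lem:desc}
We have $\Phi_0\le rf(A^*)/\lambda$ and
\[
h_{l+1}\le h_l-\gamma\big(h_l+\|E\|_B^2-\theta\|E\|^2\big)+\gamma^2\|A^{l+1}-M^l\|_B^2 .
\]
\end{lemma}

\begin{proof}
The first claim follows from $v_0=0$, from $f(A)=f(Z)+\|Z-A\|_B^2$, and from
\[
\|Z-A^0\|_B^2\le r\|Z-A^0\|^2\le r\|Z-A^*\|^2\le\tfrac r\lambda\|Z-A^*\|_B^2 .
\]
For the second, let $g(A)=\theta v_l+2\ip{(Y-M^lB^T)B}{A-M^l}-\theta\|A-M^l\|^2$. Since $v_{l+1}=(1-\gamma)v_l+\gamma(1-\gamma)\|A^{l+1}-M^l\|^2$, expanding $f$ gives
\[
\Phi_{l+1}=\Phi_l-\gamma g(A^{l+1})+\gamma^2\big(\|A^{l+1}-M^l\|_B^2-\theta\|A^{l+1}-M^l\|^2\big).
\]
Up to a constant, $g(A)$ equals $-\theta\|A-U^l\|^2$, so $g(A^{l+1})\ge g(A^*)$. Finally $(Y-M^lB^T)B=W-EG$, whence $g(A^*)=h_l+\|E\|_B^2-\theta\|E\|^2$.
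\end{proof}

\subsection{Proof of Theorem~\ref{th:exact}}

In both cases $\lambda\le\theta\le1$, and $2\ip W{A-A^*}\le(1-\eta)\|A-A^*\|_B^2$ for all feasible $A$. Thus $f(A)-f(A^*)\ge\eta\|A-A^*\|_B^2$, which proves optimality and uniqueness. In both cases we also have
\begin{equation}\label{eq:col}
2\ip W{A-A^*}\le(1-\eta)\theta\|A-A^*\|^2\qquad\text{for all feasible }A.
\end{equation}
In case (a), this follows by applying~\eqref{eq:stab} to one column at a time, since $1/t=(1-\eta)\theta$.

\underline{Descent direction.} Let us show that
\begin{equation}\label{eq:key}
h_l\ge\eta\|E\|_B^2,\qquad h_l+\|E\|_B^2-\theta\|E\|^2\ge\eta\lambda h_l .
\end{equation}
Draw a random matrix $A$ with independent columns, the $i$-th being $A_i^j$ with probability $w_j$. It is feasible and has mean $M^l$. By independence and $\|B_i\|\le1$,
\[
\E\|A-A^*\|^2=\|E\|^2+v_l,\qquad\E\|A-A^*\|_B^2\le\|E\|_B^2+v_l .
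\]
In case (b), averaging~\eqref{eq:col} gives $2\ip WE\le(1-\eta)\lambda(\|E\|^2+v_l)$. Then~\eqref{eq:key} follows from~\eqref{eq:h} and $\lambda\|E\|^2\le\|E\|_B^2$.

In case (a), averaging~\eqref{eq:stab} gives $2\ip WE\le(1-\eta)\theta(\|E\|_B^2+v_l)$, so that
\[
h_l\ge(1-\theta+\eta\theta)\|E\|_B^2\ge\eta\|E\|_B^2 .
\]
The value $\theta=2\lambda/(1+\lambda)$ satisfies $\theta/\lambda=2-\theta$. Hence $\theta\|E\|^2\le(2-\theta)\|E\|_B^2$, and
\[
h_l+\|E\|_B^2-\theta\|E\|^2\ge h_l-(1-\theta)\|E\|_B^2\ge\frac{\eta\theta}{1-\theta+\eta\theta}\,h_l\ge\eta\lambda h_l .
\]

\underline{Length of the step.} Let $\Delta=A^{l+1}-A^*$. Since $A^{l+1}$ is at least as close to $U^l$ as $A^*$,
\[
\theta\|\Delta\|^2\le2\theta\ip\Delta{U^l-A^*}=2\ip\Delta W+2\ip\Delta{E(\theta I-G)} .
\]
The spectral norm of $\theta I-G$ is at most $r$. With~\eqref{eq:col}, this gives $\|\Delta\|\le2r\|E\|/(\eta\lambda)$. By~\eqref{eq:key}, $\|E\|^2\le h_l/(\eta\lambda)$. Therefore
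\begin{equation}\label{eq:step}
\|\Delta\|^2\le\frac{4r^2h_l}{(\eta\lambda)^3},\qquad\|A^{l+1}-M^l\|_B^2\le r(\|\Delta\|+\|E\|)^2\le\frac{9r^3h_l}{(\eta\lambda)^3}.
\end{equation}

\underline{Conclusion.} Lemma~\ref{lem:desc}, \eqref{eq:key}, \eqref{eq:step} and the value of $\gamma$ give $h_{l+1}\le(1-\gamma\eta\lambda/2)h_l$ and $h_0\le r\|R\|^2/\lambda$. Inserting this in~\eqref{eq:step} proves~\eqref{eq:rate}. For the stated $T$, the last iterate is at distance less than $\zeta$ from $A^*$. So each $A_i^*$ lies in the span of the atoms selected for column $i$. The second least squares problem of the algorithm is then posed on a set of feasible matrices that contains $A^*$, and it returns $A^*$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Fix $i$, and let $S=\Supp X_i^*$ and $x_0=\min_{j\in S}|X_{ji}^*|$. The normal equations give $\ip{D_j}{RB_i}=0$ for $j\in S$. Let $x$ be $k$-sparse and $J=\Supp(x)\setminus S$. Then $x$ vanishes on at least $|J|$ indices of $S$, so
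\[
\|x-X_i^*\|^2\ge\sum_{j\in J}(x_j^2+x_0^2)\ge2x_0\sum_{j\in J}|x_j| .
\]
Hence $2\ip{RB_i}{D(x-X_i^*)}\le2\|D^TRB_i\|_\infty\sum_{j\in J}|x_j|\le(1-\eta)\lambda\|D(x-X_i^*)\|^2$. \qed

\subsection{Proof of Theorem~\ref{th:approx}}

Let $A^*$ be optimal and $\Psi_l=\max(\Phi_l,f^*)$. We have $\|E\|\le2\sqrt{\Psi_l/\lambda}$ and $\|U^l-M^l\|\le\sqrt{r\Psi_l}/\lambda$. Therefore
\[
\|A^{l+1}-M^l\|\le\|A^*-U^l\|+\|U^l-M^l\|\le\|E\|+2\|U^l-M^l\|\le4\sqrt{r\Psi_l}/\lambda .
\]
Since $\theta\|E\|^2\le\|E\|_B^2$, Lemma~\ref{lem:desc} gives $\Phi_{l+1}\le(1-\gamma+\gamma\epsilon/2)\Psi_l+\gamma f^*$. The right side is at least $f^*$, so it also bounds $\Psi_{l+1}$. Consequently
\[
\Phi_T\le\frac{f^*}{1-\epsilon/2}+e^{-\gamma T/2}\,\frac{rf^*}\lambda\le(1+2\epsilon)f^* .
\]
Let $M$ be the last averaged iterate. The $i$-th update of Candidate~3 minimizes $f$ over $N_i\in\mathcal C$. It does at least as well as replacing $N_i=M_i$ by $A_i^j$ with probability $w_j$, which raises $f$ by $\|B_i\|^2\sum_jw_j\|A^j_i-M_i\|^2$ on average. Summing over $i$ gives $f(\widehat A)\le f(M)+v_T\le\Phi_T/\lambda$. \qed

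\subsection{From finite lists to dictionaries}

Both lower bounds use the following construction. Let $B$ satisfy~\eqref{eq:norm}. For $i\le r$, let $\mathcal E_i\subset\R^{n_0}$ be a finite nonempty list of vectors with a common squared norm $\nu_i$, and suppose that $\nu=\sum_i\nu_i>0$. A \emph{selection} is a matrix $S$ with $S_i\in\mathcal E_i$ for all $i$. For $K>0$, take $k=1$, let the atoms be the vectors $(Ke_i,s)\in\R^{r+n_0}$ with $s\in\mathcal E_i$, and set
\[
Y=\begin{bmatrix}KB^T+\frac\lambda K\Diag(\nu_i)G^{-1}B^T\\0\end{bmatrix},\qquad A(S)=\begin{bmatrix}KI\\S\end{bmatrix}.
\]
No two atoms are collinear, so $\spark(D)>2$.

\begin{lemma}\label{lem:lift}
Let $1\le t<t'$ and $\epsilon>0$. There is $C=C(\lambda,t,t',\epsilon)\ge1$ such that the following holds when $K^2\ge C\nu$.
\begin{itemize}
\item[(i)] If a selection $S^*$ satisfies $S^*G=\lambda S^*$, and $\|S-S^*\|_B^2\ge\lambda t'\|S-S^*\|^2$ for all selections $S$, then $A(S^*)$ is $t$-stable.
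\item[(ii)] Every selection satisfies $f(A(S))\le\|S\|_B^2+\epsilon\nu$. Every feasible $A$ with $f(A)\le\nu$ equals $A(S)\Diag(c)$, with all $c_i\ne0$, for a selection such that $\|S\|_B^2\le f(A)+\epsilon\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
A feasible $A$ either has a zero on the diagonal of its top block, or equals $A(S)\Diag(c)$ with all $c_i\neq0$. In the latter case, put $s=\|c-\mathbf 1\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:scale}
\|S\Diag(c-\mathbf 1)\|_B\le\sum_i|c_i-1|\sqrt{\nu_i}\le s\sqrt\nu .
\end{equation}

(i) Let $A^*=A(S^*)$ and $\Delta=A-A^*$. The columns of $W=RB$ are $W_i=\lambda(\nu_ie_i/K,-S_i^*)$. Hence $\ip{W_i}{A_i^*}=0$ and $\|W\|^2\le2\lambda^2\nu$. If $A$ has a diagonal zero, then $\|\Delta\|\ge K$. For $C\ge8t^2$ we get $2t\ip W\Delta\le\lambda\|\Delta\|^2\le\|\Delta\|_B^2$.

Otherwise let $\delta=\|S-S^*\|\le2\sqrt\nu$, and define $\kappa\in(0,1/2)$ by $(1-2\kappa)t'=t$. We have $2\ip{W_i}{\Delta_i}=\lambda c_i\|S_i-S_i^*\|^2$ and $s\le\kappa+s^2/(4\kappa)$, so
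\[
2t\ip W\Delta\le\lambda t(1+s)\delta^2\le\lambda(t+\kappa t')\delta^2+\lambda t\nu s^2/\kappa .
\]
The top block of $\Delta$ is $K\Diag(c-\mathbf 1)$ and its bottom block is $S-S^*+S\Diag(c-\mathbf 1)$. By~\eqref{eq:scale} and $\|a+b\|^2\ge(1-\kappa)\|a\|^2-\|b\|^2/\kappa$,
\[
\|\Delta\|_B^2\ge\lambda K^2s^2+(1-\kappa)\lambda t'\delta^2-\nu s^2/\kappa .
\]
Since $(1-\kappa)t'=t+\kappa t'$, inequality~\eqref{eq:stab} holds once $C\ge(t+1/\lambda)/\kappa$.

(ii) The term $\frac\lambda K\Diag(\nu_i)G^{-1}B^T$ has squared norm at most $\nu^2/K^2\le\nu/C$, which gives the first claim. If $f(A)\le\nu$, the top block of $A$ is thus within $2\sqrt{\nu/\lambda}$ of $KI$. For $C>4/\lambda$, this excludes a diagonal zero and gives $s\le2/\sqrt{\lambda C}$. The bottom block and~\eqref{eq:scale} give $\|S\|_B\le\sqrt{f(A)}+s\sqrt\nu$. The second claim follows for large $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:oracle}}

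Fix $t'\in(t,t^*)$, and take $\xi,\epsilon>0$ so small that
\begin{equation}\label{eq:xi}
\frac{1+\lambda-3\xi r}{2+2\xi}\ge\lambda t',\qquad\rho(\lambda+\epsilon)+\epsilon<1-\xi r .
\end{equation}
Let $n_0=n-r$. Hoeffding's inequality for random sign vectors gives a set $\mathcal W$ of $N=\lfloor e^{\xi^2n_0/4}\rfloor$ unit vectors of $\R^{n_0}$ whose pairwise inner products are at most $\xi$ in absolute value.

Split $\mathcal W$ uniformly at random into $\mathcal W_0,\dots,\mathcal W_r$, as in the construction of $\varepsilon$-nets \citep{hw}. By Sauer's lemma, open half-spaces cut out at most $(N+1)^{n_0+1}$ subsets of $\mathcal W$. A subset with more than $s_0$ points misses a given part with probability at most $e^{-s_0/(r+1)}$. So, for some $s_0=O(n^2)$, there is a partition in which $|\mathcal W_0|\ge N/(2r+2)$ and every open half-space that misses a part contains at most $s_0$ points of $\mathcal W$. Fix such a partition.

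\underline{The instances.} Let $u$ be a unit vector with $Gu=\lambda u$. For $w\in\mathcal W_0$, apply Lemma~\ref{lem:lift} to the lists $\mathcal E_i=u_i(\mathcal W_i\cup\{w\})$. Here $\nu=1$, and $Y$ does not depend on $w$. Call the atoms $(Ke_i,u_iw)$ with $u_i\ne0$ \emph{hidden}. The others are \emph{public}, and are common to all the instances.

The selection $S^*=wu^T$ satisfies $S^*G=\lambda S^*$. Let $S$ differ from $S^*$ on the columns in $J$, where $S_i=u_iw_i$ with $w_i\in\mathcal W_i$. Let $u_J$ equal $u$ on $J$ and zero elsewhere. For $i,j\in J$, the product $\ip{w_i-w}{w_j-w}$ is within $3\xi$ of $1+\mathbf 1_{i=j}$. Since $G_{ii}=1$ and $|G_{ij}|\le1$,
\[
\|S-S^*\|_B^2\ge u_J^TGu_J+\|u_J\|^2-3\xi r\|u_J\|^2\ge(1+\lambda-3\xi r)\|u_J\|^2 .
\]
Also $\|S-S^*\|^2\le(2+2\xi)\|u_J\|^2$. By~\eqref{eq:xi} and Lemma~\ref{lem:lift}(i), the instance is $t$-stable.

We have $f^*\le\lambda+\epsilon$, whereas a selection made of public atoms has $\|S\|_B^2\ge1-\xi r$. By~\eqref{eq:xi} and Lemma~\ref{lem:lift}(ii), an output with cost at most $\rho f^*$ has a column that is a nonzero multiple of a hidden atom. A given output therefore succeeds for at most $r$ values of $w$.

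\underline{The queries.} Let the oracle break ties in a fixed order, public atoms first. On a query $(y',y'')$, it maximizes the score $|Ky'_i+u_i\ip{y''}{w'}|/\sqrt{K^2+u_i^2}$ over the atoms $(Ke_i,u_iw')$. This score is a convex function of $\ip{y''}{w'}$. So the $i$-th hidden atom can win only if $\ip{y''}w$ is above the maximum or below the minimum of $\ip{y''}\cdot$ on $\mathcal W_i$. By the choice of the partition, a given query returns a hidden atom for at most $2rs_0$ values of $w$.

Fix the random seed of an algorithm that makes at most $Q$ queries, and run it against the public atoms alone. For all but $2rs_0Q$ values of $w$, the true run is identical. The algorithm thus succeeds for at most $2rs_0Q+r$ values of $w$. Averaging over the seed gives $2rs_0Q+r\ge|\mathcal W_0|/2$, hence $Q\ge e^{cn}$. \qed

\subsection{Proof of Theorem~\ref{th:hard}}

Steps 1 and 2 assemble classical tools: arithmetization \citep{bfl}, linearization \citep{shen} and curves through the queried points \citep{almss}. Encoding consistency by a subspace, in Step 4, is in the spirit of \citet{brs}. Besides the Schwartz--Zippel lemma, two results are used.
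\begin{itemize}
\item \underline{Isolation} \citep{vv}. A randomized polynomial-time map sends unsatisfiable 3CNF formulas to unsatisfiable ones, and satisfiable ones to uniquely satisfiable ones with inverse polynomial probability.
\item \underline{Low-degree test} (\citealp[Theorem~1.5]{hkss}; see also \citealp{as03}). There is an absolute $\tau>0$ with the following property. Let $H$ be a function from a finite-dimensional vector space over $\F_q$ to $\F_q$, and attach a univariate polynomial of degree at most $\delta$ to each line. Suppose that the two agree at a random point of a random line with probability at least $\epsilon_1$, where $\epsilon_1>\epsilon_0>(\delta/q)^\tau$. Then $H$ agrees with a polynomial of total degree at most $\delta$ on a fraction at least $\epsilon_1-\epsilon_0$ of the points.
\end{itemize}

\underline{Step 1: one polynomial per satisfying assignment.}
Index the variables of a 3CNF formula by $\{0,1\}^\mu$, padding with variables forced to zero. Let
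\[
p=3\mu+3,\qquad\delta=3p+1,\qquad\delta'=(5p+1)\delta,
\]
and let $\F=\F_q$ for a prime $2^\mu<q<2^{\mu+1}$. Below, $o(1)$ refers to $\mu\to\infty$ and is uniform in the formula and in the labels.

Code the clause $\bigvee_{j\le3}(x_{a_j}=b_j)$ by $w=(a_1,a_2,a_3,b_1,b_2,b_3)\in\{0,1\}^p$. Add the clauses $(x_a=0)\vee(x_a=1)\vee(x_a=1)$ for all $a$, and let $\chi$ be the multilinear extension of the indicator of the set of clauses. Define
\[
(L_jg)(w)=(1-w_j)\,g(w|_{w_j=0})+w_j\,g(w|_{w_j=1}).
\]
For a polynomial $F(w,z)$ on $\F^{p+1}$, write $F_j(w)=F(w,j)$ and $x(a)=F_{p+1}(a,0,\dots,0)$. Let $\ell_0,\dots,\ell_{p+1}$ be the Lagrange basis at the nodes $0,\dots,p+1$. Call $F$ \emph{valid} if it satisfies the identities
\begin{equation}\label{eq:id}
\begin{aligned}
&F(w,z)=\textstyle\sum_j\ell_j(z)F_j(w), && F_{p+1}(w)=x(a_1), && F_{p+1}=L_jF_{p+1}\ \ (1\le j\le\mu),\\
&F_0(w)=\chi(w)\textstyle\prod_{j\le3}(x(a_j)-b_j), && F_j=L_jF_{j-1}\ \ (1\le j\le p), && F_p=0 .
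\end{aligned}
\end{equation}
All but the last say that $x$ is multilinear, that $F$ is determined by $x$, and that $F_p$ is the multilinear polynomial equal to $F_0$ on $\{0,1\}^p$. The last then says that $x$ is Boolean on $\{0,1\}^\mu$ and satisfies the formula. So valid polynomials are in bijection with satisfying assignments. They have degree at most $2$ in each $w_j$, hence total degree at most $\delta$.

Checking~\eqref{eq:id} at one point $c=(w,z)$ reads $F$ at $3p+2\mu+6\le5p$ points. Let $\Gamma_c:\F\to\F^{p+1}$ be a curve of degree less than $5p$ that visits them at the parameters $1,\dots,5p$. If $F$ has total degree at most $\delta$, the identities have degree at most $4\delta$. If moreover $F$ is not valid, it therefore passes the check for a fraction at most $4\delta/q$ of the points $c$.

\underline{Step 2: cells and labels.}
A \emph{cell} is a tuple $i=(c,y_0,y_1,y_2)\in(\F^{p+1})^4$. With $\Pi(s)=\prod_{j=1}^{5p}(s-j)$, set
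\[
\phi_i(s,u)=\Gamma_c(s)+\Pi(s)(y_0+sy_1+uy_2),\qquad\Omega=\{(s,u)\in\F^2:\Pi(s)\ne0\}.
\]
For large $\mu$, $q^2/2\le|\Omega|\le q^2$. For a random cell, the points $\phi_i(\omega)$, $\omega\in\Omega$, are uniform and pairwise independent, because distinct vectors $(1,s,u)$ are not proportional.

A \emph{label} of $i$ is a polynomial $\Lambda(s,u)$ with three properties:
\begin{itemize}
\item its total degree is at most $\delta'$ and its degree in $u$ is at most $\delta$;
\item $\Lambda(\omega)=\Lambda(\omega')$ whenever $\phi_i(\omega)=\phi_i(\omega')$;
\item the values $\Lambda(1,0),\dots,\Lambda(5p,0)$ pass the check at $c$.
\end{itemize}
If $F$ is valid, then $F\circ\phi_i$ is a label. We may thus assume that every cell has a label, since otherwise the formula is unsatisfiable. Cells and labels can be listed in time $2^{\mu^{O(1)}}$.

\underline{Step 3: false values rarely coincide.}
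Suppose that there is at most one valid polynomial, denoted $F^*$ if it exists. A value $v\in\F$ is \emph{false} at $y\in\F^{p+1}$ unless $F^*$ exists and $v=F^*(y)$. Choose any labels $(\Lambda_i)$. For uniform $i$, $\omega\in\Omega$ and $y$, define
\[
\pi_y(v)=\Pr[\Lambda_i(\omega)=v\mid\phi_i(\omega)=y],\qquad\xi_y=\sum_{v\text{ false}}\pi_y(v),\qquad\kappa=\E_y\sum_{v\text{ false}}\pi_y(v)^2 .
\]
Let us prove that
\begin{equation}\label{eq:coll}
\kappa\le o(1)\,\E_y\xi_y .
\end{equation}

We first show that $\kappa=o(1)$. Let $H(y)$ be a most likely false value at $y$, so that $\kappa\le\Pr[\Lambda_i(\omega)=H(\phi_i(\omega))]$. Fix $\epsilon\in(0,1/3)$. Let $\mathcal F$ be the set of polynomials of degree at most $\delta$ that agree with $H$ on a fraction at least $\epsilon$ of the points. None of them is valid. Two of them agree on a fraction at most $\delta/q$, so inclusion--exclusion gives $|\mathcal F|\le2/\epsilon$ for large $\mu$.

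Let $\mathcal Y$ be the set of points where $H$ agrees with a member of $\mathcal F$. Let $H'$ equal $H$ outside $\mathcal Y$, and equal a fixed polynomial of degree exactly $\delta+1$ on $\mathcal Y$. Then $H'$ agrees with each polynomial of degree at most $\delta$ on a fraction less than $\epsilon+(\delta+1)/q\le2\epsilon$. For fixed $c$ and $s$ with $\Pi(s)\ne0$, the map $u\mapsto\phi_i(s,u)$ is a uniformly random line, unless $y_2=0$. On it, $\Lambda_i(s,\cdot)$ does no better than the best polynomial of degree at most $\delta$. The low-degree test therefore gives
\[
\Pr[\Lambda_i(\omega)=H(\phi_i(\omega)),\ \phi_i(\omega)\notin\mathcal Y]\le\Pr[\Lambda_i(\omega)=H'(\phi_i(\omega))]\le3\epsilon+o(1).
\]
Now let $F\in\mathcal F$. Whenever $F$ fails the check at $c$, the polynomials $\Lambda_i$ and $F\circ\phi_i$ differ, and so they agree on a fraction at most $2\delta'/q$ of $\Omega$. The points of $\mathcal Y$ thus contribute at most $|\mathcal F|(4\delta+2\delta')/q=o(1)$. As $\epsilon$ is arbitrary, $\kappa\le\epsilon_\mu$ for a sequence $\epsilon_\mu\to0$.

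If there is no valid polynomial, then $\xi_y=1$ and~\eqref{eq:coll} is proved. Otherwise call a cell \emph{wrong} if $\Lambda_i\ne F^*\circ\phi_i$. Let $\beta$ be the fraction of wrong cells and $\beta_y=\Pr[i\text{ wrong}\mid\phi_i(\omega)=y]$. Then $\xi_y\le\beta_y$ and $\E_y\xi_y\ge(1-2\delta'/q)\beta\ge\beta/2$. By the Cauchy--Schwarz inequality and pairwise independence, the variance $V$ of $\beta_y$ satisfies
\[
V=\E_i\Big[\mathbf 1_{i\text{ wrong}}\ \E_\omega\big(\beta_{\phi_i(\omega)}-\beta\big)\Big]\le\sqrt{\beta V/|\Omega|}.
\]
Hence $\kappa\le\E_y\beta_y^2\le\beta^2+\beta/|\Omega|$. Use this bound if $\beta\le\sqrt{\epsilon_\mu}$, and $\kappa\le\epsilon_\mu$ otherwise. In both cases $\kappa\le(\sqrt{\epsilon_\mu}+1/|\Omega|)\beta$, which proves~\eqref{eq:coll}.

\underline{Step 4: the MSC instance.}
The $r$ columns are indexed by the cells. For each point $y$, define $h_y\in\R^r$ by $h_y(i)=|\{\omega\in\Omega:\phi_i(\omega)=y\}|$. Let $P$ be the orthogonal projector on the span of the $h_y$, and set
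\[
B=I-(1-\sigma)P,\qquad\text{so that}\qquad G=I-(1-\lambda)P .
\]
This matrix is rational and satisfies~\eqref{eq:norm}. The list $\mathcal E_i$ has one vector for each label $\Lambda$ of $i$. Its coordinate $(y,v)$ counts the $\omega\in\Omega$ with $\phi_i(\omega)=y$ and $\Lambda(\omega)=v$. For each $y$, this count is $h_y(i)$ for one $v$ and zero for the others. All vectors of $\mathcal E_i$ thus have squared norm $\nu_i=\sum_yh_y(i)^2\ge|\Omega|$.

A valid $F^*$ gives a selection $S^*$ whose rows are $h_y$ or $0$. Hence $S^*G=\lambda S^*$ and $\|S^*\|_B^2=\lambda\nu$. With an integer $K$, the instance of Lemma~\ref{lem:lift} is rational and is built in time $2^{\mu^{O(1)}}$.

Let $\alpha=|\Omega|/q^{p+1}$, and let $\E$ denote the mean over cells. By pairwise independence,
\[
\E h_y=\alpha,\qquad\E[h_yh_{y'}]=\alpha\mathbf 1_{y=y'}+\alpha_0,\qquad\text{where }\alpha_0=\alpha^2(1-1/|\Omega|) .
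\]
This Gram matrix is at least $\alpha I$, so every $g\in\R^r$ satisfies $\E[(Pg)^2]\le\alpha^{-1}\sum_{y'}(\E[h_{y'}g])^2$.

Suppose that $g$ is an integer vector with $|g|\le h_y$ entrywise. Write $\E[h_{y'}g]=\mathbf 1_{y=y'}\E g+d_{y'}$, where $d_{y'}=\E[(h_{y'}-\mathbf 1_{y=y'})g]$. On the support of $h_y$, the factors $h_{y'}-\mathbf 1_{y=y'}$ are nonnegative and sum over $y'$ to $|\Omega|-1$. Therefore $|d_{y'}|\le\alpha_0$ and $\sum_{y'}|d_{y'}|\le|\Omega|\,\E|g|\le|\Omega|\,\E[g^2]$. It follows that
\[
\sqrt{\E[(Pg)^2]}\le|\E g|/\sqrt\alpha+\sqrt{\alpha|\Omega|\,\E[g^2]},\qquad\text{with }\alpha|\Omega|\le q^{3-p}=o(1).
\]
This applies to every row $g$ of $N=S$ or $N=S-S^*$, for any selection $S$. By Minkowski's inequality,
\begin{equation}\label{eq:proj}
\|NP\|\le\Big(\frac r\alpha\sum_{g\text{ row of }N}(\E g)^2\Big)^{1/2}+o(1)\|N\| .
\end{equation}

\underline{Step 5: conclusion.}
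Row $(y,v)$ of a selection $S$ has mean $\alpha\pi_y(v)$.

Suppose that the formula is unsatisfiable, and take $N=S$. The bracket in~\eqref{eq:proj} equals $r|\Omega|\kappa\le o(1)\nu$. Hence $\|S\|_B^2=\nu-(1-\lambda)\|SP\|^2\ge(1-o(1))\nu$ for every selection. For any fixed $\epsilon>0$, Lemma~\ref{lem:lift}(ii) then gives $f^*\ge(1-\epsilon-o(1))\nu$. For a satisfiable formula it gives $f^*\le(\lambda+\epsilon)\nu$. When $\epsilon$ is small, an algorithm with ratio $\rho<1/\lambda$ separates the two cases, and so decides 3SAT in quasi-polynomial time. This proves (b).

Suppose now that the formula is uniquely satisfiable, and take $N=S-S^*$. Row $(y,v)$ of $N$ has mean $\alpha\pi_y(v)$ if $v$ is false, and $-\alpha\xi_y$ if $v=F^*(y)$. The entries of $N$ are integers, so
\[
\|N\|^2\ge r\sum_g|\E g|=2r|\Omega|\,\E_y\xi_y .
\]
By~\eqref{eq:coll}, the bracket in~\eqref{eq:proj} equals $r|\Omega|(\kappa+\E_y\xi_y^2)\le(1+o(1))\,r|\Omega|\,\E_y\xi_y$. Thus $\|NP\|^2\le(\frac12+o(1))\|N\|^2$, and
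\[
\|N\|_B^2=\|N\|^2-(1-\lambda)\|NP\|^2\ge\Big(\frac{1+\lambda}2-o(1)\Big)\|N\|^2=\big(\lambda t^*-o(1)\big)\|N\|^2 .
\]
By Lemma~\ref{lem:lift}(i) with a fixed $t'\in(t,t^*)$, the matrix $A(S^*)$ is $t$-stable for large $\mu$.

It suffices to prove (a) for $t>1$, in which case $A(S^*)$ is the only solution by~\eqref{eq:stab}. An algorithm for $t$-stable instances then reveals $S^*$, hence $F^*$ and the satisfying assignment. Run it with a time limit on polynomially many outputs of the isolation map, and accept only after verifying an assignment. This decides 3SAT in randomized quasi-polynomial time, which proves (a). \qed

\end{document}
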